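# The Connectives that Keep Fuzzy $\mathcal{ALC}$ in Polynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Entailment in fuzzy $\mathcal{ALC}$, with $\min$, $\max$ and $1-x$ as connectives, is PSPACE-complete (Straccia, 2001). We study which further connectives preserve this bound, for knowledge bases consisting of assertions and an acyclic terminology, and prove two dichotomies.

For every finite set of continuous piecewise linear connectives with rational coefficients, entailment is PSPACE-complete if the set admits a certain weight function, and coNEXPTIME-complete otherwise. For every finite set of semialgebraic connectives, added together with shifts by algebraic constants, entailment over witnessed models is PSPACE-complete if the connectives are all rectangular or all octagonal, and coNEXPTIME-hard otherwise. In particular, any finite set of semialgebraic concept modifiers preserves the PSPACE bound over witnessed models, and over all models if the modifiers are continuous.

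## 1. Introduction

Description Logics (DLs) describe a domain by means of concepts and roles. Many useful concepts, such as *relevant* or *expensive*, hold only to a degree, and fuzzy DLs accommodate them by taking truth-values from $[0,1]$. Straccia (2001, Proposition 4) proved that entailment in fuzzy $\mathcal{ALC}$ with Zadeh's connectives is PSPACE-complete, just as in the crisp case.

Applications call for more connectives: modifiers such as *very*, weighted means of several criteria, or comparisons between degrees. Straccia set aside the modifiers of Tresp and Molitor (1998) because of the optimisation problems they give rise to, and left the effect of other connectives on complexity open. Polynomial space bounds have since been proved for particular choices, notably the Gödel connectives (Caicedo, Metcalfe, Rodríguez, & Rogger, 2017; Bílková, Ferguson, & Kozhemiachenko, 2025) and shifts by rational constants (Gebhart, Schröder, & Wild, 2025a, 2025b).

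We extend Straccia's bound to three infinite classes of connectives, and show that in two general settings it extends no further unless PSPACE = NEXPTIME. Terminologies are acyclic throughout.

- The first setting is Straccia's logic with any finite set of continuous, rational, piecewise linear connectives. Polynomial space suffices when the set is *balanced*. Every other set gives a coNEXPTIME-complete problem.
- The second setting allows any finite set of semialgebraic connectives, continuous or not, together with shifts by algebraic constants, over witnessed models. Polynomial space suffices for the *rectangular* class, which contains all semialgebraic modifiers, and for the *octagonal* class, which contains the Gödel implication. Every set contained in neither class gives a coNEXPTIME-hard problem.

Section 2 recalls fuzzy $\mathcal{ALC}$. Section 3 defines the extensions and states the theorems. Section 4 establishes some basic properties, Section 5 gives the algorithms and Section 6 the lower bounds. Section 7 compares the results with earlier work.

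## 2. A Brief Review of Fuzzy $\mathcal{ALC}$

### 2.1 Concept and Interpretation

Concepts are formed from primitive concepts $A$, $\top$ and $\bot$ by $\sqcap,\sqcup,\neg,\exists R.C$ and $\forall R.C$, where $R$ is a role. An interpretation $\mathcal I$ has a non-empty domain $\Delta$. It maps distinct individuals to distinct elements, primitive concepts to functions $\Delta\to[0,1]$, and roles to functions $\Delta^2\to[0,1]$. The symbols $\top,\bot,\sqcap,\sqcup,\neg$ denote $1,0,\min,\max,1-x$, and
$$(\exists R.C)^{\mathcal I}(d)=\sup_{e\in\Delta}\min\{R^{\mathcal I}(d,e),C^{\mathcal I}(e)\},\qquad \forall R.C=\neg\exists R.\neg C .$$
An interpretation is *witnessed* if all these suprema are attained (Hájek, 2005).

### 2.2 Knowledge Base and Entailment

A *fuzzy assertion* is $\langle\alpha\ge q\rangle$ with $q\in(0,1]$, or $\langle\alpha\le q\rangle$ with $q\in[0,1)$. Here $\alpha$ is $a{:}C$ or $(a,b){:}R$, and $q$ is a rational written in binary. The axioms $A\prec C$ and $A:\approx C$ require $A^{\mathcal I}\le C^{\mathcal I}$ and $A^{\mathcal I}=C^{\mathcal I}$, respectively.

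A *knowledge base* (KB) $\Sigma$ is a finite set of fuzzy assertions and axioms, in which the axioms are acyclic and have distinct left-hand sides. It *entails* a fuzzy assertion $\psi$ if all its models satisfy $\psi$. *Witnessed entailment* considers witnessed models only.

### 2.3 Facts about the Reals

A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. We use the following facts. For the first three see Bochnak, Coste and Roy (1998).

- **(R1)** The ordered field of reals has quantifier elimination. A non-empty set definable with algebraic parameters contains a point with algebraic coordinates.
- **(R2)** In a semialgebraic family of sets, the finite members have bounded cardinality.
- **(R3)** A semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds. For non-empty semialgebraic $M$ we have $\dim(\overline M\setminus M)<\dim M$.
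- **(R4)** Existential sentences over the reals are decidable in polynomial space (Canny, 1988).

A *name* of a real number is an existential formula of which that number is the only solution. We also use NPSPACE = PSPACE = coPSPACE (Savitch, 1970).

## 3. Fuzzy $\mathcal{ALC}$ with Additional Connectives

### 3.1 Connective and Shift

A *connective* is a function $f:[0,1]^k\to[0,1]$. It is *semialgebraic* if its graph is. It is *piecewise linear* if its graph is defined by a Boolean combination of linear inequalities with rational coefficients.

Fix a finite set $F$ of semialgebraic connectives. The logic $\mathcal{ALC}(F)$ has the additional concepts $f(C_1,\dots,C_k)$, for $f\in F$, evaluated pointwise. The logic $\mathcal{ALC}^{\oplus}(F)$ also has the *shifts* $C\oplus c$, with value $\min\{1,C+c\}$. The constant $c\in[0,1]$ is an algebraic number, given in the input by a name. Downward shifts are obtained as $\neg(\neg C\oplus c)$, and constants as $\bot\oplus c$.

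### 3.2 Three Classes of Connectives

A *box* is a product of intervals, each of which may be open, closed, half-open or a point. A connective $f$ is **rectangular** if, for every rational $q$, the *cut* $\{f\ge q\}$ is a finite union of boxes.

An *octagon* is a set defined by finitely many inequalities $\pm x_i\pm x_j\le c$ or $\pm x_i\pm x_j<c$, where $c$ is algebraic and $i=j$ is allowed. A set is *octagonal* if it is a finite union of octagons. A connective is **octagonal** if its graph is.

A set $F$ of continuous piecewise linear connectives is **balanced** if there is a *weight* $w:[0,1]\to[0,\infty)$ with the following property. Whenever $f\in F\cup\{1-x\}$ agrees with $\gamma+\sum_j\alpha_jx_j$ in a neighbourhood of a point $\bar x\in(0,1)^k$:

- **(B1)** at most two of the $\alpha_j$ are non-zero;
- **(B2)** if only $\alpha_j$ is non-zero and $w(f(\bar x))>0$, then $w(x_j)=|\alpha_j|\,w(f(\bar x))$;
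- **(B3)** if $\alpha_i,\alpha_j\neq0$ with $i\ne j$, then $w(f(\bar x))=0$ and $w(x_i)/|\alpha_i|=w(x_j)/|\alpha_j|>0$.

**Example 1** Every unary semialgebraic connective, or *modifier*, is rectangular. Instances are $x^2$, $\sqrt x$ and $x/2$, none of which is octagonal. The Gödel implication ($1$ if $x\le y$, and $y$ otherwise) is octagonal but not rectangular. The product, the mean $(x+y)/2$ and the Łukasiewicz conjunction $\max\{0,x+y-1\}$ are neither. Zadeh's connectives and the shifts are both. □

**Example 2** If every affine piece depends on at most one argument, the weight $w=0$ shows that $F$ is balanced. The mean is not balanced, since (B3) would make $w$ both positive and zero on $(0,1)$. The same holds for the Łukasiewicz conjunction. The connective
$$\tfrac14+\tfrac12\big(\min\{x,\tfrac14\}+\min\{y,\tfrac14\}\big)$$
is neither rectangular nor octagonal, yet it is balanced: let $w$ be $1$ on $(0,\frac14)\cup(\frac34,1)$ and $0$ elsewhere. □

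### 3.3 The Two Dichotomies

**Theorem 1** *Let $F$ be a finite set of continuous piecewise linear connectives. Entailment in $\mathcal{ALC}(F)$ is PSPACE-complete if $F$ is balanced, and coNEXPTIME-complete otherwise.*

**Theorem 2** *Let $F$ be a finite set of semialgebraic connectives, and consider witnessed entailment in $\mathcal{ALC}^{\oplus}(F)$.*

1. *It is PSPACE-complete if all members of $F$ are rectangular, or all are octagonal.*
2. *Otherwise it is coNEXPTIME-hard and in EXPSPACE.*
3. *In case 2, if the members of $F$ are piecewise linear and only rational shifts are allowed, it is coNEXPTIME-complete.*

*If the members of $F$ are continuous, the same statements hold for entailment over all models.*

Straccia's result is the case $F=\emptyset$ of Theorem 1. The lower bounds use one individual, one role and no terminology.

## 4. Some Properties

### 4.1 Entailment as a Problem about Circuits

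Fix $\Sigma$ and $\psi$. Replace each axiom $A\prec C$ by $A:\approx C\sqcap A^*$, with $A^*$ new, and eliminate $\forall$. List all subconcepts as $C_1,\dots,C_n$. Each comes after its immediate subconcepts, and each defined primitive concept comes after its defining concept. The terminology is not expanded, so $n$ is linear in the input.

An interpretation of the roles and the undefined primitive concepts extends uniquely to a model of the terminology. The *profile* of an element $d$ is $(C_1^{\mathcal I}(d),\dots,C_n^{\mathcal I}(d))$.

We use circuits whose gates are $0,1,\min,\max,1-x$, the members of $F$, and the shifts occurring in the input.

- The circuit $T$ computes a profile from the profiles of $n$ successors. Its *free* inputs are a value for each undefined primitive concept and a value $r_{R,j}$ for each role $R$ and each $j\le n$. It also reads vectors $u^1,\dots,u^n\in[0,1]^n$. It evaluates $C_1,\dots,C_n$ in order, taking $\max_j\min\{r_{R,j},u^j_l\}$ as the value of $\exists R.C_l$.
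- The circuit $T'$ has one copy of $T$, with its own inputs, for each individual. It has further free inputs $r_{R,a,b}$ for all individuals $a,b$. In the copy for $a$, the maximum for $\exists R.C_l$ also includes, for each $b$, the minimum of $r_{R,a,b}$ and the value of $C_l$ at $b$. The outputs of $T'$ are the truth-values of the assertions in $\Sigma$ and $\psi$.

Let $Q$ be the box of output vectors that satisfy the assertions of $\Sigma$ and violate $\psi$. Put $T_1=\dots=T_n=T$ and $T_{n+1}=T'$, and define
$$V_0=[0,1]^n,\qquad V_h=T_h\big([0,1]^k\times V_{h-1}^{\,m}\big),$$
where $k$ and $m$ are the numbers of free inputs and vector inputs of $T_h$.

**Lemma 1** *The following are equivalent: (i) $V_{n+1}$ meets $Q$; (ii) a finite model of $\Sigma$ violates $\psi$; (iii) a witnessed model of $\Sigma$ violates $\psi$. If the members of $F$ are continuous, they are also equivalent to: (iv) some model of $\Sigma$ violates $\psi$.*

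*Proof:* (i)⇒(ii). We claim that, for $h\le n$, each $v\in V_h$ agrees in its first $h$ coordinates with the profile of the root of a finite tree interpretation. For $h=0$ there is nothing to prove. If $v=T(p,u^1,\dots,u^n)$, attach trees for the $u^j\in V_{h-1}$ below a new root, with the degrees given by $p$. The coordinates $i\le h$ are correct by induction on $i$, since $C_i=\exists R.C_l$ implies $l\le h-1$.

So all vectors in $V_n$ are profiles. Attaching such trees to the individuals, as prescribed by an input of $T'$, gives (ii).

(ii)⇒(iii)⇒(iv) is immediate.

(iii)⇒(i). For an element $d$, let $e_j$ be a witness for $C_j$ at $d$ if $C_j$ is existential, and let $e_j=d$ otherwise. Given the actual degrees and the profiles of the $e_j$, the circuit $T$ returns the profile of $d$. By induction, all profiles lie in $V_h$ for every $h\le n$. The same choice of witnesses for the individuals gives (i).

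(iv)⇒(i). For continuous $F$, each $V_h$ is compact. In place of a witness $e_j$, take a sequence of elements approaching the supremum. Pass to a subsequence along which the role degrees from $d$ and the profiles converge. The limit profile lies in $V_{h-1}$ by induction. The limit attains the supremum in question and exceeds none of the others, so the previous argument applies. □

Hence entailment and witnessed entailment coincide for continuous $F$. From now on we work with witnessed entailment.

### 4.2 Critical Values

Let $S\subseteq[0,1]^k$. Call $e\in[0,1]$ *critical* for $S$ if $e\in\{0,1\}$, or if for some $i$ and some fixed values of the other coordinates, membership in $S$ is not locally constant as a function of $x_i$ at $x_i=e$.

A finite union of boxes has finitely many critical values. Conversely, finitely many critical values divide $[0,1]$ into points and open intervals. Membership in $S$ is constant on each product of these parts, as one sees by changing one coordinate at a time.

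**Lemma 2** *Let $f$ be semialgebraic and rectangular. For every real $t$, the sets $\{f\ge t\}$ and $\{f>t\}$ have finitely many critical values. There are finitely many quantifier-free formulas $\kappa(t,e)$, depending only on $f$, such that each of these values is the unique solution of some $\kappa(t,\cdot)$.*

*Proof:* Being critical for either set is a first-order property of $(t,e)$. By (R2), the rational cuts have a bounded number of critical values. So each is a union of $N$ boxes, for a fixed $N$.

Both $\{f\ge t\}$ and $\{f>t\}$ are pointwise limits of sequences of rational cuts. Limits of sets along a non-principal ultrafilter commute with finite unions and products, and preserve convexity. Thus both sets are unions of $N$ boxes too.

Let the formulas $\kappa$ say that $e$ is the $j$-th critical value of one of the two sets, and apply (R1). □

## 5. Decision Algorithms

By Lemma 1, it suffices to decide whether $V_{n+1}$ meets $Q$. We begin with a general bound.

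**Proposition 1** *Witnessed entailment in $\mathcal{ALC}^{\oplus}(F)$ is in EXPSPACE. It is in coNEXPTIME if the members of $F$ are piecewise linear and the shifts are rational.*

*Proof:* Unfolding the definition of $V_{n+1}$ gives one circuit of exponential size, and (R4) applies. In the piecewise linear case, the graph of each gate is a finite union of rational polyhedra, with strict inequalities allowed. Guess one polyhedron for each gate, and test the resulting linear system in time polynomial in its size. □

### 5.1 A Procedure for Rectangular Connectives

**Proposition 2** *If all members of $F$ are rectangular, witnessed entailment in $\mathcal{ALC}^{\oplus}(F)$ is in PSPACE.*

*Proof:* Let $B$ be a box and suppose $T_h(z)\in B$. We construct a box $B'\ni z$ with $T_h(B')\subseteq B$.

Process the gates from the outputs towards the inputs, assigning to each wire an interval that contains its value under $z$. The interval of a wire is the intersection of the intervals demanded for it by $B$ and by the gates that read it.

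Suppose a gate $f$ has received an interval $J$ with endpoints $a$ and $b$. Then $f^{-1}(J)$ is the difference of $\{f\ge a\}$ or $\{f>a\}$ and of $\{f\ge b\}$ or $\{f>b\}$. Divide $[0,1]$ by the critical values of these two sets. For each argument of $f$, demand the part that contains its value. The product of these parts lies in $f^{-1}(J)$. So the intervals of the input wires form a box $B'$ as required.

If $\theta(t)$ names $a$ or $b$, then by Lemma 2 each new endpoint has a name $\exists t\,(\theta(t)\wedge\kappa(t,e))$. For a shift by $c$, the new endpoints are among $0$, $1$ and $t-c$. Intersections create no new endpoints. Thus the length of names grows by an additive polynomial amount at each gate. Starting from $Q$ and passing through all $n+1$ circuits, it stays below a polynomial $L$.

The following nondeterministic procedure tests whether a box $B$ meets $V_h$.

1. If $h=0$, accept iff $B$ is non-empty.
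2. Guess non-empty boxes $B_0,B_1,\dots,B_m$ in the appropriate unit cubes, with endpoints given by names of length at most $L$.
3. Check that $T_h(B_0\times B_1\times\dots\times B_m)\subseteq B$.
4. Check recursively, one at a time, that $B_1,\dots,B_m$ meet $V_{h-1}$.

The procedure is sound by the definition of $V_h$. When started on $Q$, it is complete by the construction above. Every check in steps 1–3, including that the guessed formulas are names, is an existential sentence of polynomial length or the negation of one. The recursion depth is $n+1$, so (R4) gives the bound. □

The proof also covers a semialgebraic family of connectives whose rational parameters are given in the input, provided every rational instance is rectangular. One only adds the parameters as variables of $\kappa$. Thus, for example, the breakpoint of a two-piece linear modifier need not be fixed in advance.

### 5.2 A Procedure for Octagonal Connectives

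**Proposition 3** *If all members of $F$ are octagonal, witnessed entailment in $\mathcal{ALC}^{\oplus}(F)$ is in PSPACE.*

*Proof:* Write the graph of each gate as a union of octagons. Let $\gamma_1,\dots,\gamma_r$ be the constants in these descriptions and in that of the unit cube. Each has a name of polynomial length.

Define a nondeterministic procedure $\mathrm{Gen}(h)$ that returns an octagon. $\mathrm{Gen}(0)$ returns the cube. For $h>0$, call $\mathrm{Gen}(h-1)$ once for each vector input of $T_h$, restrict the free inputs to $[0,1]$, and guess one octagon from the graph of each gate. Conjoin these constraints, and eliminate all variables except the outputs by the Fourier–Motzkin method.

For signed variables $y,y'$, eliminating $x$ combines inequalities as follows:
$$\begin{aligned}
x+y\le c,\quad -x+y'\le c'\ &\Longrightarrow\ y+y'\le c+c',\\
2x\le c,\quad -x+y'\le c'\ &\Longrightarrow\ 2y'\le c+2c',\\
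2x\le c,\quad -2x\le c'\ &\Longrightarrow\ 0\le c+c'.
\end{aligned}$$
The cases with $x$ and $-x$ exchanged, or with strict inequalities, are analogous. So the result is an octagon. By induction, the union of all possible results of $\mathrm{Gen}(h)$ is $V_h$.

Represent constants as integer combinations of the $\gamma_i$. An elimination multiplies the largest absolute value of a coefficient by at most $3$. Only polynomially many eliminations occur along a branch of the recursion, so the coefficients have polynomially many digits. Using (R4), keep only the strongest inequality for each left-hand side. Then each octagon occupies polynomial space. Finally, test by (R4) whether the result of $\mathrm{Gen}(n+1)$ meets $Q$. □

### 5.3 A Procedure for Balanced Connectives

Let $F$ be balanced, and assume there are no shifts. We may take the weight $w$ to have rational values: divide each positive value by a fixed representative of its class in $\mathbb R_{>0}/\mathbb Q_{>0}$. Conditions (B1)–(B3) hold trivially for $\min$, $\max$, the identity and constants.

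After padding with identity gates, we can give each wire of $T_1,\dots,T_{n+1}$ a *rank* between $0$ and a polynomial $d$, as follows. The outputs of $T_{n+1}$ have rank $0$. A gate whose output has rank $i$ reads only wires of rank $i+1$. All inputs of $T_h$ have the same rank, which for $h>1$ is that of the outputs of $T_{h-1}$.

**Pieces and zones.** For each kind of gate $f$, fix finitely many *pieces*. These are open convex rational polyhedra $P\subseteq(0,1)^k$ whose closures cover the cube, such that on $\overline P$ the function $f$ equals an affine function $\ell_P=\gamma+\sum_j\alpha_jx_j$. The argument $j$ is *active* if $\alpha_j\ne0$. Let $P_j$ be the projection of $P$ on coordinate $j$.

If $P$ has two active arguments, vary them separately in (B3). This shows that $w(x)=\omega_P|\alpha_j|$ for active $j$ and all $x\in P_j$, with a constant $\omega_P>0$. Define open sets $Z_0\subseteq Z_1\subseteq\cdots$ as follows.

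- $Z_0$ is the union of the intervals $P_j$, where $P$ has two active arguments and $j$ is one of them.
- $Z_{i+1}$ is the union of $Z_i$ and the sets $\{x\in P_j:\ell_P(x)\in Z_i\}$, where $j$ is the only active argument of $P$.

By (B2), $w$ is positive and locally constant on each $Z_i$. Each of its values there is a value on $Z_0$ times at most $i$ absolute slopes. For rational $x$, we can decide whether $x\in Z_i$, and if so compute $w(x)$, in polynomial space by trying all sequences of at most $i$ pieces.

**Grids.** Let $b$ be a positive integer divisible by all denominators and non-zero numerators of the following numbers: the coefficients of the $\ell_P$, the endpoints of the $P_j$, the $\omega_P$, and the values of $w$ on $Z_0$. Let $q$ be a common denominator of the endpoints of $Q$. Put
$$G_i=\frac{1}{q\,b^{\,i+1}}\,\mathbb Z,\qquad N=q\,b^{\,2d+3}.$$
If $P$ has one active argument, then $\ell_P^{-1}(G_i)\subseteq G_{i+1}$. Hence $Z_i$ is a finite union of open intervals with endpoints in $G_i$. Moreover,
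$$N\omega g\in\mathbb Z\quad\text{whenever } g\in G_{d+1}\text{ and }\omega\text{ is some }\omega_P\text{ or a value of }w\text{ on }Z_d. \tag{1}$$
An *$i$-cell* is a point of $G_i$ or an open interval between consecutive points of $G_i$. It is either disjoint from $Z_i$, or contained in $Z_i$ with $w$ constant on it.

**Symmetries.** Let $\Pi$ be the group of increasing bijections $\sigma$ of $\mathbb R$ with $\sigma(-y)=-\sigma(y)$ and $\sigma(y+1)=\sigma(y)+1$. Such maps fix the integers and preserve the sign of $\pm y\pm y'-m$ for every integer $m$.

For $x,x'\in[0,1]$, write $x\to_{i,\sigma}x'$ if $x$ and $x'$ lie in the same $i$-cell and, in case this cell is contained in $Z_i$,
$$Nw(x)\,x'=\sigma\big(Nw(x)\,x\big).$$
We apply this notation to tuples coordinatewise. By (1), such an $x'$ exists for every $x$ and $\sigma$. These relations compose and invert as the elements of $\Pi$ do.

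**Lemma 3** *For every gate $f$ and $i<d$, if $\bar x\to_{i+1,\sigma}\bar x'$ then $f(\bar x)\to_{i,\sigma}f(\bar x')$.*

*Proof:* Suppose first that $\bar x$ and $\bar x'$ lie in the closure of one piece $P$. If an active $x_j$ lies in an open $(i+1)$-cell, that cell is contained in $P_j$. There are three cases.

*All active arguments lie in $G_{i+1}$.* Then $f(\bar x)=f(\bar x')\in G_{d+1}$, and the claim follows from (1).

*There is one active argument $x_j$, and it lies in an open cell.* The function $\ell_P$ maps that cell into an open $i$-cell. If the latter is disjoint from $Z_i$, we are done. Otherwise $x_j\in Z_{i+1}$. With $\omega=w(f(\bar x))$, condition (B2) gives
$$N\omega f(\bar x)=\pm Nw(x_j)\,x_j+N\omega\gamma,$$
and the same equation holds with $\bar x'$ in place of $\bar x$. The last term is an integer, so the claim follows.

*There are two active arguments, say $x_1$ and $x_2$.* By (B3), $w$ vanishes on $\ell_P(P)$. The open set $Z_i$ therefore misses the closure of $\ell_P(P)$, and we need only show that $f(\bar x)$ and $f(\bar x')$ lie in the same $i$-cell.

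Put $y_j=N\omega_P|\alpha_j|x_j$, and define $y'_j$ likewise. Then $y'_j=\sigma(y_j)$. Indeed, if $x_j$ is in an open cell, then $x_j\in P_j\subseteq Z_0$. Otherwise $y_j=y'_j$ is an integer. For $g\in G_i$, the number $N\omega_P(f(\bar x)-g)$ is $\pm y_1\pm y_2$ plus an integer. So $f(\bar x)-g$ and $f(\bar x')-g$ have the same sign.

For the general case, let $\bar x(s)=(1-s)\bar x+s\bar x'$ and $\sigma_s=(1-s)\,\mathrm{id}+s\sigma\in\Pi$, for $s\in[0,1]$. Then $\bar x(s)\to_{i+1,\sigma_t\sigma_s^{-1}}\bar x(t)$. Call $s$ and $t$ equivalent if $f(\bar x(s))\to_{i,\sigma_t\sigma_s^{-1}}f(\bar x(t))$. The sets $\{s:\bar x(s)\in\overline P\}$ are finitely many closed intervals covering $[0,1]$. By the first part, each lies within one equivalence class. Since $[0,1]$ is connected, $0$ and $1$ are equivalent. □

**Proposition 4** *If $F$ is balanced, entailment in $\mathcal{ALC}(F)$ is in PSPACE.*

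*Proof:* We omit ranks from the notation. By Lemma 3, each $T_h$ preserves $\to_\sigma$. By induction on $h$, it follows that
$$\text{for all }v\in V_h\text{ and }\sigma\in\Pi\text{ there is }\hat v\in V_h\text{ with }v\to_\sigma\hat v. \tag{2}$$

Call two vectors of rank $i$ equivalent if they are related by some $\to_\sigma$, and call the classes *regions*. Put $y_j=Nw(v_j)v_j$ for the coordinates with $v_j\in Z_i$. The region of $v$ is determined by the cells of its coordinates and the positions of all sums $\pm y_j\pm y_l$ relative to the integers. Indeed, if $v'$ has the same data, then $\pm y_j+m\mapsto\pm y'_j+m$, together with the identity on $\frac12\mathbb Z$, is increasing. Linear interpolation extends it to a member of $\Pi$. So a region is a rational polyhedron with a description of polynomial length. The box $Q$ is a union of regions.

Guess a region inside $Q$, and test whether it meets $V_{n+1}$ by the following recursion. A non-empty region always meets $V_0$. To test whether $\rho$ meets $V_h$ for $h>0$, guess regions $\rho_1,\dots,\rho_m$. Check by (R4) that $T_h([0,1]^k\times\rho_1\times\dots\times\rho_m)$ meets $\rho$, and check recursively that each $\rho_j$ meets $V_{h-1}$. This takes polynomial space and is clearly complete.

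For soundness, let $T_h(p,u^1,\dots,u^m)\in\rho$ with $u^j\in\rho_j$, and let $v^j\in\rho_j\cap V_{h-1}$. Choose $\sigma_j$ with $v^j\to_{\sigma_j}u^j$. By (2), there is $\hat v^j\in V_{h-1}$ with $v^j\to_{\sigma_j}\hat v^j$, and hence $u^j\to_{\mathrm{id}}\hat v^j$. By Lemma 3, $T_h(p,\hat v^1,\dots,\hat v^m)$ lies in $\rho\cap V_h$. □

## 6. Lower Bounds

A *term* is built from variables by the connectives of the logic, including shifts if they are present. An *atom* is $t\ge q$, for a term $t$ and a rational $q\in(0,1]$. In $\mathcal{ALC}^{\oplus}(F)$ we also allow atoms $t>q$ with rational $q\in[0,1)$.

A relation on $[0,1]$ is *expressible* if it is defined from atoms by $\wedge$, $\vee$ and $\exists$. Expressible relations are closed under substitution of terms. Upper bounds on terms are expressible by means of $1-x$, and so all closed rational boxes are expressible.

### 6.1 Hardness from a Stack

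The logic *has a stack* if there are a relation $\lhd\in\{=,<\}$, non-degenerate rational intervals $J\subseteq I\subseteq[0,1]$, and continuous strictly increasing maps $p_0,p_1:I\to I$ such that:

- $J$ is closed, and $I$ is open if $\lhd$ is $<$;
- $p_0(I)$, $p_1(I)$ and $J$ are pairwise disjoint;
- the relations $x\lhd y$, $p_b(x)\lhd y$ and $y\lhd p_b(x)$ on $I^2$ are expressible, for $b=0,1$.

**Proposition 5** *If the logic has a stack, witnessed entailment is coNEXPTIME-hard.*

*Proof:* We reduce from the bounded Post correspondence problem. Its input consists of pairs $(u_i,v_i)$ of binary words and a number $n$ in unary. It asks whether $u_{i_1}\cdots u_{i_m}=v_{i_1}\cdots v_{i_m}$ for some indices with $1\le m\le2^n+1$. This problem is NEXPTIME-hard (Lutz, 2004). It is what the usual reduction to Post's problem yields for a nondeterministic machine that halts in exponential time.

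**Words as maps.** For $u=b_1\cdots b_l$, let $p_u=p_{b_l}\circ\dots\circ p_{b_1}$. Cancelling last letters, and using the disjointness condition, we see that $p_u(J)$ meets $p_v(J)$ only if $u=v$. On $I^2$ define
$$A_u=\{(x,y):p_u(x)\lhd y\},\qquad B_u=\{(x,y):y\lhd p_u(x)\}.$$
Writing $;$ for relational composition, we have $A_u;A_v=A_{uv}$ and $B_u;B_v=B_{uv}$. When $\lhd$ is $<$, this uses monotonicity, continuity and the openness of $I$. So $A_u$ and $B_u$ are defined by formulas of polynomial size.

Let $E_{u,v}$ relate $\bar x,\bar y\in I^4$ when
$$(x_1,y_1)\in A_u,\quad(x_2,y_2)\in B_v,\quad(x_3,y_3)\in A_v,\quad(x_4,y_4)\in B_u.$$
Let $E$ be $E_{u,v}$ for empty $u$ and $v$, and let $D^+=\bigcup_iE_{u_i,v_i}$. Let $D_h$ be the union of the $E_{u,v}$ over all concatenations $(u,v)$ of at most $2^h$ given pairs, including the empty concatenation. Then
$$D_h;D_h=D_{h+1},\qquad E;D_h=D_h;E=D_h .$$

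The instance is solvable iff there are $\bar s\in J^4$ and $\bar y$ with
$$(\bar s,\bar y)\in D^+;D_n,\qquad y_1\lhd y_2,\qquad y_3\lhd y_4. \tag{3}$$
Indeed, (3) gives a concatenation $(u,v)$ with $p_u(s_1)\le p_v(s_2)$ and $p_v(s_3)\le p_u(s_4)$. The intervals $p_u(J)$ and $p_v(J)$ then meet, so $u=v$.

Conversely, suppose $u=v$. If $\lhd$ is $=$, take all $s_i$ equal and $y_i=p_u(s_i)$. Otherwise take $s_1=s_3<s_2=s_4$, and choose $y_1=y_3<y_2=y_4$ strictly between $p_u(s_1)$ and $p_u(s_2)$.

**Imposing a formula at a level.** Fix an individual $a$ and a role $R$. An element is at *level* $i$ if it is reached from $a$ by $i$ edges of degree $1$. Let $\theta$ be built from atoms by $\wedge,\vee,\exists$, with concepts in place of its free variables. We *impose $\theta$ at level $i$* as follows.

Replace the quantified variables by new primitive concepts, so that terms become concepts. Introduce a new primitive concept $B$ for each atom. Let $K$ be the combination of these $B$ by $\sqcap$ and $\sqcup$ that mirrors $\theta$.

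- Assert $\langle a{:}(\forall R)^i.K\ge1\rangle$.
- For each atom $t\ge q$, assert $\langle a{:}(\forall R)^i.(\neg B\sqcup t)\ge q\rangle$.
- For each atom $t>q$, let $t'$ be $t$ shifted by $\frac12-q$, so that $t>q$ iff $t'>\frac12$. Add the conjunct $(\forall R)^i.(\neg B\sqcup t')$ to a concept $C_\psi$, which is initially $\top$.

The assertions form $\Sigma$, and the query $\psi$ is $\langle a{:}C_\psi\le\frac12\rangle$.

In a model of $\Sigma$ violating $\psi$, the formula $\theta$ holds at every element of level $i$. This is because $K=1$ there, and every atom whose $B$ has value $1$ is true. Conversely, suppose $\theta$ holds throughout level $i$ of a finite tree with crisp edges. Choose witnesses for the quantified variables and give each $B$ the truth-value of its atom. This satisfies the assertions and makes the added conjuncts exceed $\frac12$.

**The tree.** Use a primitive concept $L$ and two quadruples $\bar X,\bar Y$ of primitive concepts. Put $L_0=L$ and $L_1=\neg L$. For each of the eight concepts $X$ in $\bar X,\bar Y$, put
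$$X_b^-=\forall R.(\neg L_b\sqcup X),\qquad X_b^+=\exists R.(L_b\sqcap X).$$
Impose the following formulas.

- At each level $i<n$: the atoms $\exists R.L_0\ge1$ and $\exists R.L_1\ge1$, and
$$\exists\bar z\bigwedge_{\ast\in\{-,+\}}\Big(E(\bar X,\bar X_0^\ast)\wedge E(\bar Y_0^\ast,\bar z)\wedge E(\bar z,\bar X_1^\ast)\wedge E(\bar Y_1^\ast,\bar Y)\Big). \tag{4}$$
- At level $n$: $D_0(\bar X,\bar Y)$.
- At level $0$: $\exists\bar s\in J^4\;D^+(\bar s,\bar X)$, together with $Y_1\lhd Y_2$ and $Y_3\lhd Y_4$.

The construction takes polynomial time.

Consider a witnessed model of $\Sigma$ violating $\psi$. An element at level $i<n$ has successors $e_0,e_1$ of degree $1$ with $L_b(e_b)=1$. Each value $X(e_b)$ lies between the values of $X_b^-$ and $X_b^+$ at that element. Each component of $E$ defines an interval in either argument, so the conditions in (4) hold for the actual values at $e_0$ and $e_1$. By downward induction on $i$, we get $(\bar X,\bar Y)\in D_{n-i}$ throughout level $i$. At the root this gives (3).

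Conversely, assume (3). Label a crisp binary tree of depth $n$ from the root downwards, using $D_{h+1}=E;D_h;E;E;D_h;E$. Make $L$ equal to $1$ at left children and $0$ at right children. Then $X_b^-$ and $X_b^+$ both equal the value of $X$ at child $b$, and all imposed formulas hold.

So the instance is solvable iff $\psi$ is not entailed. □

### 6.2 Unbalanced Connectives

**Proposition 6** *If a finite set $F$ of continuous piecewise linear connectives is not balanced, then $\mathcal{ALC}(F)$ has a stack.*

*Proof:* We assume there is no stack and construct a weight. Call $(x,y,\mu)$, with $\mu\in\mathbb Q\setminus\{0\}$, a *link* if $(x,y)$ is interior to a closed rational box in $[0,1]^2$ on which the relation $y'=\mu x'+c$ is expressible for every rational $c$.

If $(x,y,\mu)$ is a link, so is $(y,x,1/\mu)$. Links $(x,y,\mu)$ and $(y,z,\nu)$ compose to a link $(x,z,\mu\nu)$. To see this, shrink the interval around $x$ and choose a rational $c_0$ so that $y'=\mu x'+c_0$ stays in both intervals around $y$. Then quantify $y'$.

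Suppose there is a link $(x,x,\mu)$ with $|\mu|\ne1$. Taking powers and inverses, we may assume $0<\mu\le\frac15$, with box $I^2$ for some $I=[a,a+5\delta]$. Put
$$p_0(x')=a+\mu(x'-a),\qquad p_1=p_0+2\delta,\qquad J=[a+4\delta,a+5\delta].$$
The graphs of $p_0$ and $p_1$ are expressible. So is equality on $I$, since $x'=x''$ iff $p_0(x')=p_0(x'')$. This is a stack, contrary to assumption.

Hence, for any link $(x,y,\mu)$, the number $|\mu|$ is determined by $x$ and $y$. Choose a representative in each class of linked points. Let $w(x)=|\mu|$ for a link from $x$ to its representative, and let $w(x)=0$ if $x$ has no link. Every link $(x,y,\mu)$ then satisfies $w(x)=|\mu|\,w(y)$.

Let $f\in F\cup\{1-x\}$ be affine near $\bar x$, with coefficients $\alpha_j$. Below, arguments not under consideration are fixed at nearby rationals.

If $\alpha_i,\alpha_j\ne0$, the relations $f=c$ give a link $(x_i,x_j,-\alpha_i/\alpha_j)$. This proves the second half of (B3). If $y=f(\bar x)$ has $w(y)>0$, then $(y,y,1)$ is a link. When only $\alpha_j$ is non-zero, substituting $f$ into this link gives a link $(x_j,y,\alpha_j)$. This proves (B2).

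It remains to exclude three non-zero coefficients, and two non-zero coefficients with $w(f(\bar x))>0$. In either case there are non-zero rationals $\beta_1,\beta_2,\beta_3$ and a box around some point $(z_1,z_2,z_3)$ on which
$$\beta_1z_1'+\beta_2z_2'+\beta_3z_3'=c \tag{5}$$
is expressible for every rational $c$. In the first case use $f=c$. In the second, substitute $f$ into the link $(y,y,1)$.

Fixing one variable in (5) gives the links $(z_i,z_j,-\beta_i/\beta_j)$ for $i\ne j$. Composing through $z_3$ gives the link $(z_1,z_2,\beta_1/\beta_2)$. Use it to require $z_2'=(\beta_1/\beta_2)z_1'+c_0$ in (5), with a suitable $c_0$ and a smaller interval around $z_1$. Quantifying $z_2'$ yields a link $(z_1,z_3,-2\beta_1/\beta_3)$. But $(z_1,z_3,-\beta_1/\beta_3)$ is also a link, a contradiction. □

### 6.3 Connectives Outside the Two Classes

We now work in $\mathcal{ALC}^{\oplus}(F)$. Every interval with algebraic endpoints is expressible. For algebraic $c$, the function $\pm x+c$ agrees with a term wherever its value lies in $[0,1]$.

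Call $S\subseteq[0,1]^k$ *bi-expressible* if both $S$ and $[0,1]^k\setminus S$ are expressible. A *wall* is a hyperplane $\pm x_i\pm x_j=c$, with $c$ algebraic and $i=j$ allowed.

**Lemma 4** *If some bi-expressible set is not octagonal, the logic has a stack.*

*Proof:* Choose such a set $S$ with least arity $k$.

**A hypersurface.** On a wall, one variable is a constant or equals $\pm x_j+c$. Substituting for it gives a bi-expressible set of arity $k-1$. By minimality, the intersection of $S$ with any wall is octagonal.

If finitely many walls covered the boundary $\partial S$, then $S$ would be the union of its intersections with these walls and of some of the open chambers they determine. It would then be octagonal. So finitely many walls do not cover $\partial S$.

Decompose $\partial S\cap S$ and $\partial S\setminus S$ by (R3). Among the manifolds obtained that lie in no wall, let $M$ have the largest dimension $d$. Then $1\le d\le k-1$. As $M$ is connected and analytic, each wall meets it in dimension less than $d$. Every other manifold of the decomposition lies in a wall or has dimension at most $d$, so by (R3) its closure also meets $M$ in dimension less than $d$.

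Hence, after permuting coordinates, there is an open rational box $B=U\times B'\subseteq(0,1)^k$ such that $B\cap\partial S=B\cap M$, and this set is the graph of an analytic map $U\to B'$, where $U\subseteq\mathbb R^d$. Let $\chi$ be the first component of this map.

Membership in $S$ is constant on $B\cap M$ and on each component of $B\setminus M$, but it is not constant on $B$. The set $B\setminus M$ is connected if $d\le k-2$, and has two components if $d=k-1$. So there are two possibilities.

- One of $B\cap S$ and $B\setminus S$ equals $B\cap M$.
- We have $d=k-1$, and these two sets are an open side of $M$ and the opposite closed side.

Quantify the last $k-d-1$ coordinates. We find that $\chi(\bar x)\lhd_1y$ and $y\lhd_2\chi(\bar x)$ are expressible for $\bar x\in U$ and $y$ in the first side of $B'$, where $(\lhd_1,\lhd_2)$ is $(=,=)$, $(<,\le)$ or $(\le,<)$.

**A curve.** Suppose that every derivative of $\chi$ in a direction $e\in\{0,\pm1\}^d$ took only the values $0$ and $\pm1$. The gradient of $\chi$ would then be constant, with at most one non-zero entry. So $\chi$ would be $c$ or $\pm x_i+c$. Here $c$ is algebraic by (R1), and $M$ would lie in a wall.

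Hence some such derivative has a value outside $\{0,\pm1\}$ at some point $\bar x_0$, which we may take rational. Replacing $e$ by $-e$ if necessary, the value is positive. Let $\varphi(t)=\chi(\bar x_0+(t-\frac12)e)$ for $t$ near $\frac12$. If $\varphi'(\frac12)>1$, replace $\varphi$ by its local inverse and exchange $\lhd_1$ and $\lhd_2$.

We now have a point $t_0$ with $0<\varphi'(t_0)<1$, such that $\varphi(x)\lhd_1y$ and $y\lhd_2\varphi(x)$ are expressible on a box around $(t_0,\varphi(t_0))$.

**The stack.** Take a small open rational interval $I\ni t_0$. For every rational $c$ close enough to $t_0-\varphi(t_0)$, the map $\varphi_c=\varphi+c$ is an increasing contraction of $\overline I$ into $I$. Shifting $y$ shows that $\varphi_c(x)\lhd_1y$ and $y\lhd_2\varphi_c(x)$ are expressible on $I^2$.

Let $\lhd$ be $=$ if $\lhd_1$ is $=$, and $<$ otherwise. On $I$ we have
$$x\lhd x'\iff\exists y\,\big(\varphi_c(x)\lhd_1y\wedge y\lhd_2\varphi_c(x')\big).$$
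Composing with $\lhd$, we see that $\varphi_c(x)\lhd y$ and $y\lhd\varphi_c(x)$ are expressible. The same then holds for all iterates of $\varphi_c$.

Two different values of $c$ give different fixed points. High iterates $p_0,p_1$ of the two maps send $I$ into small disjoint neighbourhoods of these points, which leaves room for $J$. □

**Lemma 5** *If some bi-expressible octagonal set is not a finite union of boxes, then $=$ and $\ne$ on $[0,1]$ are expressible.*

*Proof:* Let $S$ be such a set. Fix finitely many walls, including those that bound the cube, such that membership in $S$ depends only on the position of a point relative to them.

By Section 4.2, $S$ has infinitely many critical values along some axis, say the first. The walls have finitely many intersections. So by (R1) there is a point $p$ with algebraic coordinates such that membership in $S$ is not locally constant at $p$ along the first axis, and $x_1$ is not constant on the intersection $H$ of the walls through $p$.

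Take a vector $v$ parallel to $H$ with $v_1>0$, and let $e$ be the vector of the signs of its coordinates. Equations $\pm v_i\pm v_j=0$ are preserved by taking signs, so $e$ is parallel to $H$. Consider
$$z(x,y)=(p_1+x,\;p_2+e_2y,\;\dots,\;p_k+e_ky)=p+ye+(x-y)(1,0,\dots,0).$$
For small $x$ and $y$, this point lies in the cube, and its position relative to the walls depends only on the sign of $x-y$. By the choice of $p$, its membership in $S$ is not the same for all three signs.

So, on some rational square $[0,\delta]^2$, both relations of one of the pairs $(=,\ne)$, $(<,\ge)$, $(>,\le)$ are expressible. In each case $=$ and $\ne$ are expressible there. To extend them to $[0,1]$, partition it into rational intervals of length at most $\delta$. Two numbers are equal iff they lie in the same part and their shifts to $[0,\delta]$ are equal. They differ iff they lie in different parts, or in the same part with different shifts. □

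**Proposition 7** *If $F$ has a non-rectangular member and a non-octagonal member, then $\mathcal{ALC}^{\oplus}(F)$ has a stack. If the members of $F$ are piecewise linear, rational shifts suffice.*

*Proof:* Some rational cut $S$ of a member of $F$ is not a finite union of boxes, and $S$ is bi-expressible. If $S$ is not octagonal, apply Lemma 4. Otherwise $=$ and $\ne$ are expressible by Lemma 5. The graph of a non-octagonal member of $F$ is then bi-expressible, and Lemma 4 applies to it.

In the piecewise linear case, read "rational" for "algebraic" throughout this subsection, including in the definitions of walls and octagons. A non-octagonal connective remains non-octagonal under this reading. Expressible sets are now finite disjoint unions of relatively open rational polyhedra. These serve as the manifolds of (R3), and each non-empty one contains a rational point, which replaces (R1). The proofs are otherwise unchanged. □

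### 6.4 Proof of the Dichotomies

Entailment in fuzzy $\mathcal{ALC}$ is PSPACE-hard (Straccia, 2001). By Lemma 1 its countermodels can be taken finite, so every problem considered here is PSPACE-hard.

Theorem 1 now follows from Proposition 4 in the balanced case, and from Propositions 1, 5 and 6 otherwise. Theorem 2 follows from Propositions 2 and 3 in case 1, and from Propositions 1, 5 and 7 in cases 2 and 3. For continuous connectives, Lemma 1 removes the restriction to witnessed models. □

## 7. Conclusions and Future Work

We have extended the PSPACE bound for fuzzy $\mathcal{ALC}$ with acyclic terminologies to balanced, rectangular and octagonal sets of connectives. Within the settings of Theorems 1 and 2, every other set is coNEXPTIME-hard. The classes do not combine. Over witnessed models and with rational shifts, the modifier $x/2$ and the Gödel implication each give a PSPACE-complete logic, while together they give a coNEXPTIME-complete one.

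Modifiers were added to fuzzy $\mathcal{ALC}$ by Tresp and Molitor (1998), and Straccia (2005) treats them by mixed integer programming. Hölldobler, Khang and Störr (2002) give a calculus for power hedges on primitive concepts, and Hölldobler, Nga and Khang (2005) give one for linear hedges on arbitrary concepts. Proposition 2 allows arbitrary semialgebraic modifiers, monotone or not, on arbitrary concepts. Its backward propagation of thresholds descends from Straccia's (2001) calculus.

The closest recent upper bound is that of Gebhart et al. (2025a, 2025b) for rational shifts, which corresponds to $F=\emptyset$ in Theorem 2. For the Gödel connectives, PSPACE bounds are due to Caicedo et al. (2017), to Bílková et al. (2025) with involutive negation, and to Ferrari et al. (2026) over witnessed models. These logics interpret universal restrictions by the residuum, and the first two allow unwitnessed models, which Theorem 2 does not cover for discontinuous connectives.

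For the Łukasiewicz connectives, a NEXPTIME bound on satisfiability was known (Kulacka, Pattinson, & Schröder, 2013), and Proposition 1 follows the same approach. Kozhemiachenko and Sedlár (2025) state a PSPACE bound for local consequence over finitely branching frames in a modal logic containing these connectives and rational constants. The countermodels built in Proposition 5 are finite and have crisp edges, so our reduction applies to that logic too. The two results can therefore both hold only if PSPACE = NEXPTIME. We have not examined their proof.

Several of our tools are borrowed. Octagons are those of Miné (2006), and the regions of Section 5.3 adapt those of Alur and Dill (1994). Lutz (2004) encoded the bounded correspondence problem in a binary tree, for DLs with concrete domains. Coding words by truth-values is familiar from undecidability proofs for general inclusion axioms (Cerami & Straccia, 2013).

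Some questions remain. For connectives that are not piecewise linear, a gap separates the two bounds in Theorem 2(2). We have not classified discontinuous or non-linear connectives in the absence of shifts, and we give no algorithm for deciding whether a given set is balanced. It would also be of interest to have corresponding classifications for subsumption and for the computation of best truth-value bounds.
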